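\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Getting Rich Quick Is NP-Hard:\\
A Tight Approximation Threshold for Breiman's Problem with General Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler holds a fraction $\xi$ of a target amount, and wants to reach the target in the fewest rounds, on average. In each round she may divide her bankroll among cash and a finite list of bets with arbitrary nonnegative payoffs, at least one of them favorable. Hayes showed that Breiman's threshold strategies can be slower than optimal by a factor of $14/13$.

We show that, for each fixed rational $\xi\in(0,1)$, the worst-case factor is at least $\max\{2,1/(1-\xi)\}$ for \emph{every} deterministic strategy that computes its bets in time polynomial in the size of the game and the number of rounds played, unless $\mathrm{P}=\mathrm{NP}$. We also construct such strategies that come arbitrarily close to this factor. Plain Kelly betting meets the bound in every game if and only if $\xi\le 1/3$.
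\end{abstract}

\section{The Question}

Suppose a casino offers many bets on the spin of a wheel, and has carelessly made one of them favorable. We arrive with a bankroll $\xi\in(0,1)$, and will leave as soon as we have $1$. Write $T(\xi)$ for the least expected number of spins this takes.

Breiman~\cite{Breiman} showed that Kelly betting~\cite{Kelly}, which maximizes the expected logarithm of the bankroll, is asymptotically optimal as $\xi\to0$. For coin tossing, he conjectured that exact optimality needs only one amendment: above some threshold, bet to finish in one round. Hayes~\cite{Hayes} refuted this with a game in which $T(\xi)$ is at most $13/14$ times the cost of any such \emph{threshold strategy}, and asked how far the constant could be improved.

One might still hope that some other simple rule is nearly optimal. We give ``simple'' a generous meaning, and call a strategy \emph{efficient} if a deterministic polynomial-time algorithm computes its next bet from the description of the game and the list of past outcomes. Our main result extends Hayes's theorem to all efficient strategies, with $13/14$ replaced by any constant larger than $\min\{1/2,\,1-\xi\}$. Put
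\[
\alpha(\xi):=\max\Big\{2,\ \frac1{1-\xi}\Big\}.
\]
A \emph{game} is a finite list of bets with nonnegative payoffs, on a finite set of outcomes; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:hard}
Fix a rational $\xi\in(0,1)$ and a constant $1\le c<\alpha(\xi)$. Given a favorable game, it is NP-hard to find a number between $T(\xi)$ and $c\,T(\xi)$. Unless $\mathrm{P}=\mathrm{NP}$, for every efficient strategy there is a favorable game in which, starting from $\xi$, it needs more than $c\,T(\xi)$ rounds in expectation.
\end{theorem}

This cannot be improved, for any initial bankroll.

\begin{theorem}\label{thm:alg}
Fix a rational $\xi\in(0,1)$ and $c>\alpha(\xi)$. There is an efficient strategy which, in every favorable game, starting from $\xi$, needs at most $c\,T(\xi)$ rounds in expectation.
\end{theorem}

If we have to at least triple our money, the oldest strategy of all is enough. Let $T_K(\xi)$ be the expected number of rounds under exact Kelly betting, with no endgame.

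\begin{theorem}\label{thm:kelly}
If $0<\xi\le1/3$, then $T_K(\xi)\le2\,T(\xi)$ in every favorable game. If $1/3<\xi<1$, then $T_K(\xi)\le\big(1+\frac1{1-\xi}\big)T(\xi)$ in every favorable game, but $T_K(\xi)>\alpha(\xi)T(\xi)$ in some favorable game.
\end{theorem}

The lower bound uses games with many bets, each having several prize levels, as is usual in portfolio theory~\cite{BC88}. It makes no claim about coin tossing, or about games whose bets each have a single prize, which are the ones treated in~\cite{Breiman}. The upper bounds do cover those games. For threshold strategies themselves, Lemma~\ref{lem:threshold} gives an unconditional lower bound, with just three bets, that tends to infinity as $\xi\to1$.

The earlier guarantees for Kelly betting, due to Breiman and, in continuous time, to Kardaras and Platen~\cite{KP}, have an additive overshoot term that depends on the game. Aucamp~\cite{Aucamp} showed that Kelly betting is optimal if overshoot earns a rebate. The problem has lately reappeared in sequential testing, where Fischer and Ramdas~\cite{FR} trim the overshoot, and Clerico et al.~\cite{CWAR} study Bellman equations for general rewards on the finishing time. Kao, Nolte and Tate~\cite{KNT} have a hardness result for a different, one-period portfolio problem. We know of no earlier hardness of approximation for Breiman's problem, nor of a sharp ratio valid for all games.

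\section{Preliminaries}\label{sec:prelim}

A game is given by a list of outcomes with positive rational probabilities, and a table of \emph{bets} $R_1,\dots,R_n$. Each bet is a nonnegative rational function of the outcome, and gives the amount returned per unit staked. Cash is the bet $R_0\equiv1$. The game is \emph{favorable} if $\Exp R_j>1$ for some $j$.

In each round we choose a \emph{portfolio} $R$, that is, a convex combination of $R_0,\dots,R_n$. An independent outcome is drawn, and our bankroll is multiplied by $R$. Let $X_t$ be the bankroll after $t$ rounds, let $\tau:=\min\{t:X_t\ge1\}$, and let $T(x)$ be the infimum of $\Exp\tau$ over all strategies with $X_0=x$. In a favorable game $T(x)$ is finite for $x>0$, since staking a small fixed fraction on a favorable bet gives $\log X_t$ a positive drift.

Throughout, $\xi$ is fixed and $\alpha=\alpha(\xi)$. The parameter $\eta$ is the reciprocal of an integer, and is sufficiently small in terms of $\xi$. We write $o(1)$ for a quantity that tends to $0$ with $\eta$, at a rate depending only on $\xi$.

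An \emph{attempt} is a betting plan, with a stopping rule, that always multiplies the bankroll by at least $\eta$, and that with probability at least $1-4\eta$ \emph{succeeds} in multiplying it by at least $1/\xi$.

\begin{lemma}\label{lem:retry}
If an attempt has expected length at most $D$, then repeating it takes us from $\xi$ to $1$ in at most $(1+o(1))D$ expected rounds.
\end{lemma}

\begin{proof}
Scale each attempt to a nominal bankroll, which starts at $\xi$ and is multiplied by $1/\xi$ after a success and by $\eta$ after a failure. Any surplus stays in cash. With $b=\log(1/\xi)$ and $\ell=\log(1/\eta)$, the logarithm of the nominal bankroll is a random walk with steps $b$ and $-\ell$, and drift at least $b-4\eta(b+\ell)\ge b/2$. If the first attempt fails, the walk has to climb $b+\ell$, and overshoots by at most $b$. By Wald's identity, the expected number of attempts is at most $1+8\eta(2b+\ell)/b=1+o(1)$. A second use of Wald's identity converts attempts into rounds.
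\end{proof}

An instance of \emph{Label Cover} consists of finite sets $U,V$, label sets $A,B$, an explicitly listed rational distribution on pairs $(u,v)\in U\times V$, and a map $\pi_{uv}:A\to B$ for each pair. We assume that both marginals have full support. The \emph{value} is the maximum of $\Pr[\pi_{uv}(a(u))=b(v)]$ over labelings $a:U\to A$ and $b:V\to B$. We will use the following consequence of the PCP and parallel repetition theorems.

\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:lc}
For every $s\in(0,1)$ there are finite label sets $A,B$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $s$.
\end{theorem}

We need one further property. It comes from hiding the real question among dummy ones, an idea of Feige and Kilian~\cite{FK}.

\begin{lemma}\label{lem:mix}
Theorem~\ref{thm:lc} remains true for instances in which every $f:U\to\mathbb R$ satisfies
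\begin{equation}\label{eq:mix}
\Var\big(\Exp[f(u)\mid v]\big)\le s\Var f(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $K=\lceil1/s\rceil$. Draw independent pairs $(u_1,v_1),\dots,(u_K,v_K)$ and a uniform index $i$. The new pair is $\big((u_1,\dots,u_K),(i,v_i)\big)$, the label sets are $A^K$ and $B$, and the map is $(a_1,\dots,a_K)\mapsto\pi_{u_iv_i}(a_i)$. Labeling coordinatewise preserves value $1$. The value cannot increase, because fixing $i$ and the $u_j$ with $j\ne i$ turns a new labeling into an old one.

For $f$ on $U^K$, put $f_i(u_i)=\Exp[f\mid u_i]-\Exp f$. These are the projections of $f-\Exp f$ onto mutually orthogonal subspaces, so $\sum_i\Exp f_i^2\le\Var f$. The left side of~\eqref{eq:mix} is now
$\frac1K\sum_i\Exp\big[\Exp[f_i\mid v_i]^2\big]\le\frac1K\Var f$.
\end{proof}

\section{Hard Games}

Our games have only one favorable bet, a lottery that seldom pays. While waiting for it, we would be glad to toss a nearly fair coin. So the casino will also sell many slightly unfavorable tickets, and it will be hard to tell whether they can be assembled into such a coin.

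The difficulty is to keep the gambler from manufacturing a coin in some other way, such as by buying only a few of the tickets. We need an average that is unlikely to exceed its mean by much, whatever distribution she feeds into it. The ordinary average of $k$ samples will not do, as a variable equal to $2k$ with probability $1/(2k)$, and to $0$ otherwise, shows. Unequal weights solve the problem. (Cs\"org\H{o} and Simons~\cite{CS} study unequal weights for St.~Petersburg variables. The truncation below is the usual one from weak laws of large numbers.)

\begin{lemma}\label{lem:avg}
For every $\beta>0$ there are positive rationals $c_1,\dots,c_k$, with sum $1$, such that all i.i.d.\ nonnegative $Z_1,\dots,Z_k$ of mean at most $1$ satisfy
$\Pr\big[\sum_ic_iZ_i>1+\beta\big]\le\beta$.
\end{lemma}

\begin{proof}
Let $J\ge2$ be an integer and $C=J^2$. Use $J$ groups of indices. Group $j$ has $k_j=C^{2j}$ members, each of weight $1/(Jk_j)$. Call a sample in group $j$ \emph{small} if it is at most $k_j/C$, \emph{large} if it exceeds $Ck_j$, and \emph{medium} otherwise.

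The weighted sum of the small samples has mean at most $1$, and variance at most $\sum_jk_j(Jk_j)^{-2}(k_j/C)=J^{-3}$. The medium ranges $(C^{2j-1},C^{2j+1}]$ are disjoint, so the weighted sum of the medium samples has mean at most $\Exp Z_1/J\le1/J$. By Markov's inequality, a large sample occurs with probability at most $J/C=1/J$. Allowing $\beta/2$ for each of the first two sums, the probability in question is at most
\[
\frac4{\beta^2J^3}+\frac2{\beta J}+\frac1J,
\]
which is at most $\beta$ when $J$ is large.
\end{proof}

The next lemma is the heart of the lower bound. Its random function $h$ plays the role of the long code~\cite{BGS}, and consulting many neighbors of one vertex is in the spirit of Feige's multi-prover system~\cite{Feige}.

\begin{lemma}\label{lem:coin}
Fix rationals $q,\gamma\in(0,1)$. Given a list of bets, called tickets, it is NP-hard to distinguish between the following.
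\begin{itemize}
\item {\sc Yes}: some convex combination of the tickets pays $(1-\gamma)/q$ with probability $q$, and $0$ otherwise.
\item {\sc No}: every convex combination $S$ of the tickets has $\Pr[S>1]\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=\gamma/3$, take $c_1,\dots,c_k$ from Lemma~\ref{lem:avg}, and set $\Lambda=k/\beta$ and $s=q\beta^3/\Lambda^2$. Start with an instance from Lemma~\ref{lem:mix}, and let $\mu$ be the marginal distribution of $u$.

An outcome is a tuple $(v,u_1,\dots,u_k,h)$. Here $v$ has its marginal distribution, and the $u_i$ are independent draws from the distribution of $u$ given $v$. Independently of these, $h:B\to\{0,1/q\}$ has i.i.d.\ values of mean $1$. For each $(u,a)\in U\times A$ there is a ticket, which pays
\[
\frac{1-\gamma}{\mu(u)}\sum_{i\,:\,u_i=u}c_i\,h(\pi_{uv}(a)).
\]
Since $k$, $A$ and $B$ are constant, the whole table can be written down in polynomial time.

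If a labeling satisfies every pair, put weight $\mu(u)$ on the ticket $(u,a(u))$. The payoff is exactly $(1-\gamma)h(b(v))$, so we are in the {\sc Yes} case.

Now suppose the value is at most $s$. Write the weights of an arbitrary convex combination as $\mu(u)m(u,a)$, and let $m(u)=\sum_am(u,a)$, so that $\Exp m(u)=1$. Discard the weights at every $u$ with $m(u)>\Lambda$. By Markov's inequality, this changes the payoff with probability at most $k/\Lambda=\beta$. We now have $m(u)\le\Lambda$ and $\Exp m(u)\le1$, and the payoff is
\[
(1-\gamma)\sum_ic_iZ_i,\qquad\text{where}\quad Z_i=\sum_am(u_i,a)\,h(\pi_{u_iv}(a)).
\]
Given $v$ and $h$, the $Z_i$ are i.i.d.\ and nonnegative, with mean
\[
\nu=\sum_{b\in B}x(v,b)h(b),\qquad\text{where}\quad
x(v,b)=\Exp\Big[\sum_{a\,:\,\pi_{uv}(a)=b}m(u,a)\ \Big|\ v\Big].
\]
Note that $\sum_bx(v,b)=\Exp[m(u)\mid v]\le\Lambda$. We can therefore label the vertices independently at random, so that $u$ receives $a$ with probability at least $m(u,a)/\Lambda$, and $v$ receives $b$ with probability at least $x(v,b)/\Lambda$. A random pair is then satisfied with probability at least $\Lambda^{-2}\,\Exp\sum_bx(v,b)^2$, so this quantity is at most $s$. Conditioning on $v$ and using~\eqref{eq:mix}, we get
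\[
\Var\nu=\Var\big(\Exp[m(u)\mid v]\big)+\Big(\frac1q-1\Big)\Exp\sum_bx(v,b)^2\le\frac{s\Lambda^2}{q}=\beta^3.
\]
As $\Exp\nu\le1$, Chebyshev's inequality gives $\Pr[\nu>1+\beta]\le\beta$. For any $v,h$ with $\nu\le1+\beta$, Lemma~\ref{lem:avg} shows that $\sum_ic_iZ_i>(1+\beta)^2$ has conditional probability at most $\beta$. Outside these three events, of total probability at most $\gamma$, the original payoff is at most $(1-3\beta)(1+\beta)^2\le1$.
\end{proof}

To complete the game, we add a \emph{lottery}, independent of the tickets. It \emph{wins}, paying $M$, with probability $\eta$. It pays $0$ with probability $\eta^2$, and otherwise returns the stake. The parameters are as follows.
\[
\begin{array}{llll}
\textbf{Case 1}\ (\xi\le1/2):\quad & r=2,\quad & M=(1-\eta)/\xi,\quad & q=(1-\eta)^3.\\[3pt]
\textbf{Case 2}\ (\xi>1/2): & r=1, & M=1/(\eta\xi), & q=\xi(1-\eta)(1-2\eta).
\end{array}
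\]
In both cases $M>1+\eta$, so the game is favorable, and $\xi M^{r-1}<1$. Let $\sigma$ be the round of the lottery's $r$th win, so that $\Exp\sigma=r/\eta$. Choose an integer $H$ with $\Exp\min(\sigma,H)\ge r/\eta-1$, and take $\gamma=\min\{\eta,H^{-2}\}$. All these constants depend only on $\xi$ and $\eta$.

\begin{lemma}\label{lem:no}
In the {\sc No} case, every strategy starting from $\xi$ has $\Exp\min(\tau,H)\ge r/\eta-2$.
\end{lemma}

\begin{proof}
Call a round \emph{lucky} if the tickets bought in it return more than they cost. Given the past, this has probability at most $\gamma$. A round that is not lucky multiplies the bankroll by at most $M$ if the lottery wins, and by at most $1$ otherwise. So, unless one of the first $H$ rounds is lucky, $\min(\tau,H)\ge\min(\sigma,H)$. The exception has probability at most $\gamma H$, and lowers the expectation by at most $\gamma H^2\le1$.
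\end{proof}

\begin{lemma}\label{lem:yes}
In the {\sc Yes} case, $T(\xi)\le(r/\alpha+o(1))/\eta$.
\end{lemma}

\begin{proof}
Call the promised combination of tickets the \emph{coin}. It pays at least $(1-\eta)/q$ with probability $q$. By Lemma~\ref{lem:retry}, it is enough to describe an attempt of the stated expected length. Choose units so that the bankroll is $1$, and set $\eta$ aside for the whole attempt.

\textbf{Case 1:} Here $r/\alpha=1$. Stake $1-\eta$ on the coin, and stop if it loses. If it wins, stake the proceeds, at least $1/(1-\eta)$, on the lottery until that pays $M$ or $0$. Two wins give at least $1/\xi$. The probability of failure is at most $(1-q)+\eta\le4\eta$, and the expected length is at most $1+1/\eta$.

\textbf{Case 2:} Here $r/\alpha=1-\xi$. Stake $1-2\eta$ on the coin. If it wins, we have at least $1/\xi$. If not, stake the remaining $\eta$ on the lottery until that pays $M$ or $0$; a win again gives $1/\xi$. The probability of failure is at most $\eta$, and the expected length is at most $1+(1-q)/\eta=(1-\xi+o(1))/\eta$.
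\end{proof}

In Case 1 the coin nearly always gains a little, and occasionally loses everything. Bell and Cover~\cite{BC80} observed that such a gamble beats the Kelly bettor with high probability. Here it saves one of the two lottery wins.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $c<\alpha$, Lemma~\ref{lem:yes} lets us fix $\eta$ so that $c\,T(\xi)<r/\eta-2$ in the {\sc Yes} case. In the {\sc No} case, $T(\xi)\ge r/\eta-2$ by Lemma~\ref{lem:no}. With Lemma~\ref{lem:coin}, this proves the first statement.

Suppose an efficient strategy had $\Exp\tau\le c\,T(\xi)$ in every favorable game. As $H$ is constant, there are only polynomially many histories of length at most $H$. Running the strategy on all of them, we compute $\Exp\min(\tau,H)$ exactly, in polynomial time. The result is less than $r/\eta-2$ precisely in the {\sc Yes} case. Hence $\mathrm{P}=\mathrm{NP}$.
\end{proof}

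Against threshold strategies there is no need to hide the coin. When there are several bets, we take ``betting to finish in one round'' to mean maximizing the probability of doing so. With this reading, the constant in Hayes's theorem can be made arbitrarily small.

\begin{lemma}\label{lem:threshold}
For every rational $\xi\in(1/2,1)$ and every $\varepsilon>0$, there is a favorable game with three bets in which $T(\xi)$ is at most $1-\xi+\varepsilon$ times the expected number of rounds of any threshold strategy.
\end{lemma}

\begin{proof}
Use the parameters of Case 2, which satisfy $q+\eta<\xi$, and pick a rational $q'\in(q+\eta,\xi)$. Offer three independent bets: the lottery, a coin paying $(1-\eta)/q$ with probability $q$, and a decoy paying $1/\xi$ with probability $q'$. The last two otherwise pay $0$. As in Lemma~\ref{lem:yes}, $T(\xi)\le(1-\xi+o(1))/\eta$.

From $\xi$, staking everything on the decoy finishes with probability $q'$. Any other portfolio needs the coin or the lottery to win, which is less likely. So a threshold of at most $\xi$ risks ruin, and gives $\Exp\tau=\infty$. With a higher threshold we start with Kelly bets. These avoid the coin and the decoy: both have mean less than $1$, so by Jensen's inequality, conditional on the lottery, cash is strictly better. The bankroll therefore stays at most $\xi$ until the lottery wins, and $\Exp\tau\ge1/\eta$.
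\end{proof}

\section{A Matching Strategy}

The hard games exploit the fact that $T$ is not convex, so that even a slightly unfair gamble can help. We now show that a gambler who ignores such opportunities need lose only a factor of $\alpha+o(1)$. She computes a convex lower bound on $T$, and plays greedily against a rescaled copy of it. The computation is a version of the linear programming approach to dynamic programming~\cite{Manne}.

Fix a favorable game. Let $\delta$ be the reciprocal of a positive integer, and $\Gamma=\{0,\delta,\dots,1-\delta\}$. A \emph{profile} is a convex function $F:[0,\infty)\to[0,\infty)$ that is linear between consecutive multiples of $\delta$ and vanishes on $[1,\infty)$. Profiles are nonincreasing. Define
\[
G_F(y):=1+\min_R\Exp F\big((y+\delta)R\big),
\]
where $R$ ranges over portfolios, and call $F$ \emph{feasible} if $F\le G_F$ on $\Gamma$. The extra $\delta$ is a subsidy, which we will pay for later. The function $G_F$ is convex, as one sees by averaging stakes.

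\begin{lemma}\label{lem:sub}
If $F$ is feasible, then $F(xy)\le F(y)+T(x)$ for all $0<x\le1$ and $y\ge0$. In particular, $F(x)\le T(x)$.
\end{lemma}

\begin{proof}
Let $0\le w<1$, and let $w'$ be $w$ rounded down to $\Gamma$. For every portfolio $R$,
\[
F(w)\le F(w')\le1+\Exp F\big((w'+\delta)R\big)\le1+\Exp F(wR).
\]
The resulting inequality also holds, trivially, for $w\ge1$. So, for any strategy started at $x$, the process $F(yX_t)+t$ is a submartingale with bounded increments. If $\Exp\tau<\infty$, optional stopping gives $F(xy)\le\Exp F(yX_\tau)+\Exp\tau\le F(y)+\Exp\tau$.
\end{proof}

\begin{lemma}\label{lem:lp}
In time polynomial in $1/\delta$ and the size of the game, we can find a feasible profile $F$, a point $z\in\Gamma$ and a number $\lambda>0$ such that
\[
F=G_F\ \text{ on }\Gamma\cap[0,z],\qquad F(y)=\lambda(1-y)\ \text{ on }[z,1],
\]
together with a minimizing portfolio for $G_F(y)$ at each $y\in\Gamma$.
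\end{lemma}

\begin{proof}
Choose a feasible $F$ maximizing $\sum_{y\in\Gamma}F(y)$. The zero profile is feasible, and the problem is bounded, since holding cash gives $F(0)\le1+F(\delta)\le1+T(\delta)$.

We check that this is a linear program of polynomial size in the values $F(i\delta)$. Being a profile is a set of linear conditions. For a profile, $F(w)$ is the minimum of $\sum_i\theta_iF(i\delta)$ over probability vectors $\theta$ on $\{0,\dots,1/\delta\}$ with $\sum_i\theta_ii\delta\le w$. Using one such vector for each outcome, $G_F(y)-1$ becomes the minimum of a linear program, whose variables are these vectors and the portfolio weights. Its feasible region is a nonempty polytope that does not depend on $F$, and its cost vector is linear in $F$. By duality, $F(y)\le G_F(y)$ holds if and only if some dual solution has value at least $F(y)-1$. That condition is jointly linear in $F$ and the dual variables, as required. Once $F$ is known, the primal programs supply the portfolios.

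Now let $\lambda=\min_{y\in\Gamma}G_F(y)/(1-y)$, attained at $z$. Let $\tilde F$ interpolate $G_F$ linearly on $\Gamma\cap[0,z]$, equal $\lambda(1-y)$ on $[z,1]$, and vanish beyond. If $z>0$, then $G_F(z-\delta)\ge\lambda(1-z+\delta)$, so the slope of $\tilde F$ just left of $z$ is at most $-\lambda$. Hence $\tilde F$ is a profile. We have $\tilde F\ge F$ on $[0,z]$ by feasibility, and then on $[z,1]$ by convexity of $F$. Finally $\tilde F\le G_F\le G_{\tilde F}$ on $\Gamma$, so $\tilde F$ is feasible. By maximality, $\tilde F=F$.
\end{proof}

For $y\in\Gamma\cap[0,z]$, let $P(y)=(y+\delta)R$, where $R$ is the minimizing portfolio. Extend $P$ to $[0,z]$ by linear interpolation. Then $P(y)$ is a random payoff that can be bought for $y+\delta$. Since $F$ is convex, and linear between grid points,
\begin{equation}\label{eq:drift}
\Exp F(P(y))\le F(y)-1\qquad(0\le y\le z).
\end{equation}

We use these payoffs to manage an \emph{account}, which receives a subsidy of $\delta$ per round. Any balance above $z$ is held in cash, and any payoff above $1$ is ignored. That is,
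\begin{equation}\label{eq:account}
y_{t+1}=(y_t-z)^++\min\big\{1,\ P(\min\{y_t,z\})\big\}.
\end{equation}
The goal $L$ and the initial balance $y_0$ of the account are
\[
L:=\begin{cases}z&\text{if }z\ge\xi,\\[2pt] \dfrac{z+\eta}{(1-2\eta)\xi}&\text{if }z<\xi,\end{cases}
\qquad\qquad y_0:=(1-2\eta)\xi L.
\]
Note that $L\ge\max\{z,\eta\}$ and $y_0<\min\{L,1\}$.

\begin{lemma}\label{lem:account}
The expected time for the account to reach $L$ is at most $D:=F(y_0)+\lambda(L-z)$. Moreover, $D\le(\alpha+o(1))T(\xi)$, uniformly in $\delta$ and in the game.
\end{lemma}

\begin{proof}
Let $\Phi=F$ on $[0,1]$, and $\Phi(y)=\lambda(1-y)$ for $y\ge1$. All slopes of $\Phi$ are at most $-\lambda$. So \eqref{eq:drift} and \eqref{eq:account} give
\[
\Exp[\Phi(y_{t+1})\mid y_t]\le F(\min\{y_t,z\})-1-\lambda(y_t-z)^+=\Phi(y_t)-1.
\]
Up to and including the round in which it reaches $L$, the balance is at most $L-z+1$, and therefore $\Phi(y_t)\ge-\lambda(L-z)$. Optional stopping at bounded times, followed by monotone convergence, proves the first claim.

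For the second, suppose first that $z\ge\xi$, so that $F(z)\le F(\xi)\le T(\xi)$. With $\theta=2\eta/(1-\xi)$ we have $(1-2\eta)z=(1-\theta)z+\theta\xi z$. By Lemma~\ref{lem:sub}, convexity, and Lemma~\ref{lem:sub} again,
\begin{align*}
D=F\big(\xi(1-2\eta)z\big)&\le T(\xi)+F\big((1-2\eta)z\big)\\
&\le T(\xi)+F(z)+\theta\big(F(\xi z)-F(z)\big)\le(2+\theta)\,T(\xi).
\end{align*}
Suppose instead that $z<\xi$. Then $y_0=z+\eta$, and
\[
D=\lambda(1-2z-\eta+L)=\lambda\Big(1+z\Big(\frac1\xi-2\Big)+o(1)\Big)\le\lambda\big(\max\{1,\,2-2\xi\}+o(1)\big),
\]
because a linear function of $z\in[0,\xi]$ is largest at an endpoint. Since $\lambda(1-\xi)=F(\xi)\le T(\xi)$, this is at most $(\alpha+o(1))T(\xi)$.
\end{proof}

The endpoints $z=0$ and $z=\xi$ account for the two terms in $\alpha$. It remains to pay for the subsidy, and to choose $\delta$ without knowing $T(\xi)$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
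In round $t=1,2,\dots$, apply Lemma~\ref{lem:lp} with $1/\delta=\lceil t/(\eta^4\xi)\rceil$, and compute $D$. If $D>t/\eta$, hold cash for this round. Every such round has $t<\eta D$, so by Lemma~\ref{lem:account} there are only $o(1)T(\xi)$ of them.

At the first $t$ with $D\le t/\eta$, fix the current $\delta$, $F$ and $P$, and from then on repeat the following plan, as in Lemma~\ref{lem:retry}. Choose units so that the nominal bankroll is $\xi L$. Set aside $\eta\xi L$, put another $\eta\xi L$ in a fund that pays the subsidies, and open the account with the remaining $y_0$. Run it until it reaches $L$ or the fund cannot pay.

The fund holds at least $\eta^2\xi$, which is enough for $t/\eta^2$ rounds. By Markov's inequality, the plan fails with probability at most $D\eta^2/t\le\eta$. So it is an attempt, of expected length at most $D$. By Lemmas~\ref{lem:retry} and~\ref{lem:account}, the total expected time is at most $(\alpha+o(1))T(\xi)$. This is at most $c\,T(\xi)$ for a suitable constant $\eta$.

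Finally, each bet can be recomputed from the history in polynomial time. The linear programs have size polynomial in the game and the number of rounds so far. Each update~\eqref{eq:account} applies an affine map whose coefficients come from the fixed solution, so the bit length of the balance grows by only a polynomial additive amount per round.
\end{proof}

\section{Kelly Betting}

Let $R^*$ maximize $\Exp\log R$. It is positive at every outcome. Differentiating toward any other portfolio $R$ gives the well-known inequality $\Exp[R/R^*]\le1$, which conversely characterizes $R^*$ (see~\cite{BC88}). It will reduce Theorem~\ref{thm:kelly} to the following fact about products.

\begin{lemma}\label{lem:walk}
Let $W,W_1,W_2,\dots$ be i.i.d.\ and nonnegative, with $\Exp W\le1$. Let $N$ be the first $n\ge1$ for which $Y_n:=\xi^{n-1}W_1\cdots W_n\le1$. Then $\Exp N\le1+1/(1-\xi)$. If $\xi\le1/3$, then $\Exp N\le2$.
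\end{lemma}

\begin{proof}
The first bound holds because $\Pr[N>n]\le\Exp Y_n\le\xi^{n-1}$ for $n\ge1$.

Now let $\xi\le1/3$. Put $d=\Exp(W-1)^+$ and $\kappa=1/(2-d)$. Since $\Exp W\le1$, we have
\[
d\le\Exp(1-W)^+\le\Pr[W\le1].
\]
Consider the chain that moves from $y$ to $\xi yW$ and stops on $[0,1]$. Let $h_n(y)$ be the expected number of moves from $y$, counting at most $n$ of them. We claim that $h_n(y)\le\kappa(1+y)$ for $y>1$. This is clear for $n=0$. If it holds for $n$, then $h_n(y)\le\kappa(3y-1)^+$ for all $y\ge0$. Hence, for $y>1$,
\[
h_{n+1}(y)=1+\Exp h_n(\xi yW)\le1+\kappa\,\Exp(yW-1)^+\le1+\kappa(d+y-1)=\kappa(1+y),
\]
where we used $(yW-1)^+\le(W-1)^++(y-1)W$. This proves the claim. Starting the chain at $Y_1=W_1$ and letting $n\to\infty$,
\[
\Exp N\le1+\kappa\,\Exp\big[(1+W)\mathbf 1_{W>1}\big]=1+\kappa\big(d+2\Pr[W>1]\big)\le1+\kappa(2-d)=2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:blocks}
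In every favorable game, $T_K(\xi)\le\big(1+\frac1{1-\xi}\big)T(\xi)$, and $T_K(\xi)\le2\,T(\xi)$ if $\xi\le1/3$.
\end{lemma}

\begin{proof}
Take any strategy from $\xi$ with $\Exp\tau<\infty$. Imagine a rival who plays it on the same outcomes as the Kelly bettor, and who starts over from $\xi$ each time he reaches the target. This cuts the outcomes into i.i.d.\ blocks, of expected length $\Exp\tau$. Let $Q_i$ be the factor by which Kelly betting multiplies the bankroll during block $i$, and let $W_i=1/(\xi Q_i)$.

During the first block, the rival's bankroll divided by the Kelly bettor's is a nonnegative supermartingale. It starts at $1$ and ends at $W_1$ or more, so $\Exp W_1\le1$. After $n$ blocks the Kelly bettor has $\xi Q_1\cdots Q_n=1/Y_n$, so she has finished by the end of block $N$. Wald's identity gives $T_K(\xi)\le\Exp N\cdot\Exp\tau$. Apply Lemma~\ref{lem:walk}, and take the infimum over the rival's strategy.
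\end{proof}

\begin{lemma}\label{lem:third}
For every $\xi\in(1/3,1)$ there is a favorable game, with three outcomes, in which $T_K(\xi)>\alpha\,T(\xi)$.
\end{lemma}

\begin{proof}
Choose positive rationals $p_1,p_2$ with $p_1+\xi p_2<\xi$, and let $p_3=1-p_1-p_2>0$. Put $m_1=1$. Taking a rational $m_2$ just below $1/\xi$, and a large rational $m_3$, we can arrange that $\sum_ip_i/m_i\le\xi$. Outcome $i$ has probability $p_i$, and bet $i$ pays $m_i/p_i$ on outcome $i$ and nothing otherwise.

Staking the amount $p_i/m_i$ on each bet $i$ returns $1$ for certain. So the game is favorable and $T(\xi)=1$. The portfolio $R$ with weights $p_i$ returns $m_i$ on outcome $i$. It satisfies $\Exp[R_j/R]\le1$ for all $j$, cash included, so it is the Kelly portfolio. The Kelly bettor must wait for an outcome other than $1$, and if that is outcome $2$, she must wait again. Thus
\[
T_K(\xi)\ge\frac1{1-p_1}+\frac{p_2}{(1-p_1)^2}.
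\]
Let $(p_1,p_2)$ approach $\big(\frac{3\xi-1}{1+\xi},\frac{(1-\xi)^2}{\xi(1+\xi)}\big)$, which has positive coordinates and lies on the line $p_1+\xi p_2=\xi$. The right side tends to
\[
\frac{(1+\xi)^2}{4\xi(1-\xi)}=2+\frac{(3\xi-1)^2}{4\xi(1-\xi)}=\frac1{1-\xi}+\frac{1-\xi}{4\xi},
\]
which exceeds $\alpha$.
\end{proof}

Lemmas~\ref{lem:blocks} and~\ref{lem:third} together prove Theorem~\ref{thm:kelly}.

Two questions are left open. One is the exact worst-case ratio of Kelly betting for $\xi>1/3$; for doubling one's money, we have shown that it lies between $9/4$ and $3$. The other is the approximation threshold when each bet has a single prize. Our tickets get their many prize levels from the unequal weights in Lemma~\ref{lem:avg}, and we do not know whether efficient strategies can beat $\alpha(\xi)$ without them.

\end{document}
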